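# The Power of Dominance in Simplicial Cover Methods for Concave Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplicial covers of Horst, Thoai, and de Vries overlap, so that one simplex awaiting examination may be contained in another. We study the effect of discarding such dominated simplices in fixed dimension $n$. Without this test, a run with $N$ simplices can always be replaced by a partition into $O(N(\log N)^{\lfloor n/2\rfloor})$ simplices which proves the same bound. With the test, the exponent can change. For $n\ge 6$ we give linearly constrained problems, depending on an integer $T$, which suitably chosen covers solve with $O(T^2)$ simplices, whereas every run without the test needs $\Omega((T/\log T)^{\lfloor n/2\rfloor})$. More generally, every unsolvable system of binary constraints on $\lfloor n/2\rfloor$ variables, each with at least two values, yields concave problems whose shortest runs with the test have size $\Theta(T^w)$. Here $w$ is the level of constraint propagation needed to refute the system. The lower bounds hold for all branching rules, while the upper bounds use covers tailored to the problem.

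**Key words.** Concave minimization, simplicial covers, branch and bound, dominance, constraint propagation, lower bounds

## 1. Introduction and Brief Survey of Related Work

This article concerns the number of simplices which branch and bound methods need for the problem

(P) minimize $f(z)$, subject to $z\in D$,

where $f:\mathbb R^n\to\mathbb R$ is concave and $D$ is compact and convex with nonempty interior.

The classical method of Horst (1976) partitions a simplex containing $D$ and bounds $f$ on each piece by its convex envelope. Much of the later theory deals with the convergence of particular subdivision rules (e.g., Locatelli and Raber, 2000; Kuno and Ishihama, 2016). Horst, Thoai, and de Vries (1992) replaced the partition by a cover, consisting of an inner simplex, which is discarded at once, and up to $n+1$ overlapping corner simplices. In their experiments the first cover paid off, but further covers had no reliable advantage over bisection. This leaves open whether repeated covering can be essentially better than partitioning, however skilfully it is done.

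We show that the answer depends on an operation which their algorithm does not contain, and which is void for partitions: the removal of a simplex that lies inside another simplex of the current list. We call it the *dominance test*. Fix $n$ and put $m=\lfloor n/2\rfloor$.

(1) Without the test, covers save at most a factor $O((\log N)^m)$ over the best simplicial partition, where $N$ is the size of the run (Theorem 2.1).

(2) With the test, covers carry out constraint propagation, and on a large class of problems they can do no better. For $n\ge4$, an unsolvable binary constraint system of width $w$ (Definition 3.1) gives problems with $O(T^2)$ linear constraints whose shortest runs have size $\Theta(T^w)$ (Theorems 3.1 and 4.1).

(3) For $n\ge6$, the test can reduce the size from $\Omega((T/\log T)^m)$ to $O(T^2)$. On the same problems, all simplicial or rectangular partitions with bounds from convex underestimators have size $\Omega(T^m)$ (Theorem 5.1).

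(4) For $n\ge6$, a cover by $O(T^2)$ fathomed simplices may exist although every run, even with the test, has size $\Omega(T^m)$ (Theorem 5.2).

The short runs use prescribed centers, and their extensions stop short of the full $\gamma$-extensions. We do not claim that the selection rules of the original algorithm find them.

Covers and triangulations of a given polytope were compared by Bliss and Su (2005). Dominance in discrete branch and bound was studied by Ibaraki (1977) and Chvátal (1980), and the polyblock method of Tuy (2000) discards boxes contained in other boxes. Dey and Shah (2022) separate integer branch and bound from dynamic programming in growing dimension.

Our methods are closest to those of proof complexity. The width is the consistency level of Freuder (1978); for its relation to resolution, see Atserias and Dalmau (2008). Turning width into an exponent by giving each variable many copies follows Atserias, Lauria, and Nordström (2016) and Garg, Göös, Kamath, and Sokolov (2020). The example in (3) uses the housesitting principle and its Nullstellensatz degree bound (Clegg, Edmonds, and Impagliazzo, 1996; Buss, 1998). Widely separated coefficients are a standard device of tropical convexity (Develin and Yu, 2007). The additional work here is to encode these systems with a convex feasible set and a concave objective, to control simplices in arbitrary position, and to realize propagation by actual covers.

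Section 2 defines runs and proves (1). Sections 3 and 4 prove the two halves of (2), and Section 5 gives the examples for (3) and (4).

## 2. Simplicial Covers with and without Dominance

For an $n$-simplex $M$, let $\varphi_M$ be the affine function which agrees with $f$ at the vertices, and let

$$\beta(M)=\min\{\varphi_M(z):z\in M\cap D\},$$

with $\beta(M)=\infty$ if $M\cap D=\emptyset$. We call $M$ *fathomed* at level $\gamma$ if $\beta(M)\ge\gamma$. By concavity, subsimplices of a fathomed simplex are fathomed.

Let $M=\operatorname{conv}\{v^0,\dots,v^n\}$, choose a center $z^0\in\operatorname{int}M$, and put $s^i=v^i+\mu_i(z^0-v^i)$ with $\mu_i>1$. Let $h_i$ be an affine function with $h_i(s^j)=0$ for $j\ne i$ and $h_i(z^0)>0$. The *inner simplex* and the *corner simplices* are

$$\bar M=\operatorname{conv}\{s^0,\dots,s^n\}=\{z:h_i(z)\ge0\text{ for all }i\},\qquad M_i=M\cap\{h_i\le0\}.$$

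Here $M_i$ is formed only if $h_i(v^i)<0$; otherwise $h_i\ge0$ on $M$. These sets are $n$-simplices whose union contains $M$ (Horst, Thoai, and de Vries, 1992, Section 2). We use the following homogeneous description, in which a point $z$ is represented by any positive multiple of $(1,z)$.

**LEMMA 2.1.** *Let $g^0,\dots,g^n$ represent the vertices of $M$, let $g=\sum_jg^j$, and let $\omega_0,\dots,\omega_n>1$. There is a cover in which $g$ represents $z^0$ and $g-g^j/\omega_j$ represents $s^j$. It has $n+1$ corner simplices, and the vertices of $M_i$ are represented by $g^i$ and*

$$g^j+b_{ij}g^i\quad(j\ne i),\qquad b_{ij}=\frac{\omega_j}{\sum_{l\ne i}\omega_l-1}. \tag{1}$$

*Proof.* Scale so that $g=(1,z^0)$ and $g^j=\lambda_j(1,v^j)$, where $0<\lambda_j<1$. Then $g-g^j/\omega_j$ represents $s^j$ for $\mu_j=(1-\lambda_j/\omega_j)^{-1}>1$. Consider the linear form with value $\omega_j$ at $g^j$ for $j\ne i$ and value $1-\sum_{l\ne i}\omega_l<0$ at $g^i$. It equals $1$ at $g$ and vanishes at $g-g^j/\omega_j$ for $j\ne i$, so it represents $h_i$. It also vanishes at the vectors (1). □

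**DEFINITION 2.1.** A *run at level $\gamma$* starts with a list consisting of one simplex $M_0\supset D$ and empties the list by finitely many of the following operations.

(F) Remove a fathomed simplex.

(C) Replace a simplex by the corner simplices of a cover whose inner simplex is fathomed.

(S) Replace a simplex by at most $n+1$ simplices which partition it.

(D) Remove a simplex which is contained in another member of the list.

The *size* of the run is the number of simplices generated, including $M_0$ and the inner simplices. A run *without dominance* does not use (D).

A point $z\in D$ with $f(z)<\gamma$ would remain in some listed simplex throughout. Hence a run proves that $\min f(D)\ge\gamma$. Operation (S) includes bisection and all radial subdivisions. If the algorithm of Horst, Thoai, and de Vries stops with incumbent value $\bar\gamma$ and tolerance $\varepsilon$, it has produced a run without dominance at level $\bar\gamma-\varepsilon$, since outer approximation of $D$ only weakens the bounds.

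**THEOREM 2.1.** *Suppose that there is a run without dominance of size $N\ge2$ at level $\gamma$. Then $M_0$ has a partition into at most $N$ polytopes, each defined by at most $n\log_2N+2n+2$ inequalities and contained in a fathomed simplex. Consequently, $M_0$ has a partition into at most*

$$C_n\,N(\log_2N)^{\lfloor n/2\rfloor}$$

*fathomed simplices, where $C_n$ depends only on $n$.*

*Proof.* The generated simplices form a rooted tree with fathomed leaves. We use the heavy path idea of Sleator and Tarjan (1983). In each cover, order the corner simplices as $M_{(1)},M_{(2)},\dots$ so that $M_{(1)}$ has the largest subtree, and order the functions $h_{(i)}$ accordingly. Define $E(M_0)=\mathbb R^n$ and, for a cover of $M$,

$$E(M_{(i)})=E(M)\cap\{h_{(j)}\ge0\text{ for }j<i\},\qquad E(\bar M)=E(M)\cap M.$$

Children obtained by (S) inherit $E(M)$. In both cases the sets $M'\cap E(M')$, taken over the children $M'$, have disjoint interiors and union $M\cap E(M)$. The full-dimensional sets belonging to the leaves therefore partition $M_0$.

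Passing to $M_{(i)}$ with $i>1$ adds at most $n$ inequalities to $E$ and at least halves the size of the subtree. This happens at most $\log_2N$ times along a path. The leaf contributes its own $n+1$ inequalities, and another $n+1$ if it is an inner simplex. This proves the first assertion.

By the upper bound theorem, an $n$-polytope with $r$ facets can be triangulated with $O(r^{\lfloor n/2\rfloor})$ simplices (see Clarkson, 1988). This gives the second assertion. □

## 3. A Class of Problems and Their Short Runs

From now on let $n\ge4$ and $m=\lfloor n/2\rfloor$.

**DEFINITION 3.1.** A *system* $\Gamma$ consists of variables $1,\dots,m$, value sets $A_k\subset\{1,\dots,q\}$ with $|A_k|\ge2$, and *forbidden pairs* $\{(i,a),(j,b)\}$ with $i\ne j$, $a\in A_i$, $b\in A_j$. We always assume that $\Gamma$ is *unsolvable*, i.e., that every assignment of values to all variables contains a forbidden pair.

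The *width* of $\Gamma$ is the least $w\ge1$ for which the assignments to exactly $w-1$ variables can be ordered as $\alpha_1,\alpha_2,\dots$ with the following property. For each $\alpha_l$ there is a further variable $k(\alpha_l)$ such that every extension of $\alpha_l$ to this variable contains a forbidden pair or some $\alpha_{l'}$ with $l'<l$.

Clearly $2\le w\le m$. Width $2$ means that arc consistency refutes the system.

We now construct a problem $\mathrm P(\Gamma,T)$ for each integer $T\ge2$. Fix any rational $\delta\in(0,1]$; the lower bounds will hold at all levels $\gamma\ge\delta$. Put

$$\kappa=2n+10,\qquad\rho=8n^2\kappa/\delta,\qquad\Lambda=\bigl(32\rho^{2q}(qT^2)^m\bigr)^2.$$

Let $\pi_1,\dots,\pi_m$ be the first $m$ primes above $T$, and let $\Theta_k$ consist of the numbers

$$t_k(\tau,a)=\Lambda^{\pi_k\tau}\rho^a\qquad(\tau=1,\dots,T;\ a\in A_k).$$

We call $\tau$ the *position* and $a$ the *value* of such a number. Write the elements of $\Theta_k$ as $t_{k,1}<\dots<t_{k,S_k}$, and set $t_{k,0}=t_{k,1}/\rho$ and $t_{k,S_k+1}=\rho t_{k,S_k}$. Then $S_k\le qT$, and consecutive numbers have ratio at least $\rho$.

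The coordinates of $z$ are grouped into *blocks* $(x_k,y_k)$, $k=1,\dots,m$. For odd $n$ there is one more coordinate $u$; for even $n$ it is omitted below. Write $|z|=\sum_iz_i$ and

$$\ell_{k,t}(z)=x_k/t+ty_k,\qquad\psi_k=\min_{t\in\Theta_k}\ell_{k,t},\qquad\Psi=u+\sum_k\psi_k.$$

The function $\Psi$ is concave and nondecreasing in each coordinate. With $H=2\max_kt_{k,S_k}$, we have $\Psi(z)\ge2$ whenever $z\ge0$ and some $z_i\ge H$.

For a large number $R>n\max\{H,\kappa\}$, let $M_0=\{z\ge0:|z|\le R\}$. The feasible set $D$ consists of the $z\in M_0$ which satisfy

$$x_k/t_{k,s}+t_{k,s+1}y_k\ge\kappa\qquad(1\le k\le m;\ 0\le s\le S_k) \tag{2}$$

and, for all $t\in\Theta_i$ and $t'\in\Theta_j$ whose values form a forbidden pair,

$$\ell_{i,t}(z)+\ell_{j,t'}(z)\ge\kappa. \tag{3}$$

The objective is

$$f(z)=\min\{\Psi(z),\,2-|z|/R\}.$$

The point $(R/n,\dots,R/n)$ satisfies (2) and (3) strictly, so $D$ has interior points. For $z\in D$, choose in each block a number $t$ attaining $\psi_k(z)$. Their values contain a forbidden pair, so $\Psi(z)\ge\kappa$ by (3). Thus the optimal value is $1$. The second entry in $f$ only fixes this value, and the bounds below also hold for $f=\Psi$ at the same levels.

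It is convenient to describe runs first in a limiting form. Let $O(p)=p+\mathbb R^n_+$, and let $e^i$ be the unit vectors.

**DEFINITION 3.2.** A *step* with increments $d>0$, allowed when $\Psi(p+d)>1$, replaces $O(p)$ by the $n$ orthants $O(p+d_ie^i)$ and the simplex

$$\Delta(p,d)=\operatorname{conv}\{p,\ p+nd_1e^1,\dots,p+nd_ne^n\}.$$

A *scheme* starts with the list $\{O(0)\}$ and empties it by finitely many steps and removals of

(a) an orthant $O(p)$ with $\Psi(p)>1$;

(b) a simplex $\Delta(p,d)$ whose vertices all violate one and the same constraint (2) or (3);

(c) a simplex $\Delta(p,d)$ for which the list contains an orthant $O(p')$ such that $p_i>p'_i$ whenever $p'_i>0$.

**LEMMA 3.1.** *A scheme with $L$ steps yields, for all sufficiently large $R$, a run from $M_0$ at level $1$ of size $1+(n+2)L$. The run does not use* (S)*, and it uses* (D) *only for removals of type* (c).

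*Proof.* Represent the point $z/(z_0+|z|/R)$ by the vector $(z_0,z)$. This is a linear change of homogeneous coordinates, so Lemma 2.1 applies. The simplex $M_0$ corresponds to the cone $\mathbb R_+^{n+1}$.

For $0<\eta<1$ we attach to each orthant $O(p)$ of the scheme a cone with generators $(1,\tilde p),(0,\tilde e^1),\dots,(0,\tilde e^n)$, beginning with $\tilde p=0$ and $\tilde e^i=e^i$. For a step with increments $d$, apply Lemma 2.1 with

$$g^0=(1,\tilde p),\quad\omega_0=\eta^{-2},\qquad g^i=(0,d_i\tilde e^i),\quad\omega_i=\eta^{-1}\quad(i\ge1).$$

Corner $i\ge1$ is attached to $O(p+d_ie^i)$. Its data are

$$\tilde p+b_{i0}d_i\tilde e^i,\qquad\tilde e^i,\qquad\tilde e^j+b_{ij}(d_i/d_j)\tilde e^i\quad(j\ne i). \tag{4}$$

Corner $0$ is attached to $\Delta(p,d)$ and has the generators $(1,\tilde p)$ and $(1,\tilde p+d_j\tilde e^j/b_{0j})$. All generators, including those of the inner simplices, are nonnegative and independent of $R$.

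As $\eta\to0$, formula (1) gives $b_{i0}\to1$, $b_{ij}\to0$ and $b_{0j}\to1/n$ for distinct $i,j\ge1$. By induction, $\tilde p\to p$ and $\tilde e^i\to e^i$. The generators of corner $0$ tend to the vectors $(1,v)$, where $v$ is a vertex of $\Delta(p,d)$. Those of the inner simplex tend to $(1,p+d)$.

Consider a removal (c), and let $I=\{i:p'_i>0\}$. Only corners with index in $I$ were taken on the way to $O(p')$. By (4), the generators of its cone differ from the unit vectors only in the coordinates belonging to $I$. Expand a generator attached to $\Delta(p,d)$ in this basis. The coefficients with index outside $I$ equal the corresponding coordinates of that generator and are nonnegative. A coefficient with index $i\in I$ has a limit of at least $p_i-p'_i>0$. For small $\eta$ the containment required by (D) therefore holds, for every $R$.

Fix $\eta$ so small that these containments hold and that the strict inequalities in (a), (b) and $\Psi(p+d)>1$ hold at the corresponding points $z/z_0$, for all generators with $z_0>0$. For large $R$ they also hold at the vertices $z/(z_0+|z|/R)$. A vertex with $z_0=0$ has coordinate sum $R>nH$, so that $\Psi\ge2$ there. Hence $f\ge1$ at all vertices of the inner simplices and of the simplices of type (a), while the simplices of type (b) miss $D$. All of them are fathomed. □

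**THEOREM 3.1.** *If $\Gamma$ has width $w$ and $R$ is sufficiently large, then $\mathrm P(\Gamma,T)$ has a run from $M_0$ at the optimal level $1$ which uses only* (F), (C), (D) *and has size at most $4(n+2)(mqT)^w$.*

*Proof.* We construct a scheme, omitting the index $k$ in $t_{k,s}$. By the definition of $\psi_k$, a point $p\ge0$ has $\Psi(p)\ge2$ if, for some $k$ and some $0\le s\le S_k$,

$$(x_k\ge2t_s\ \text{ or }\ s=0)\quad\text{and}\quad(y_k\ge2/t_{s+1}\ \text{ or }\ s=S_k). \tag{5}$$

A step *along* a constraint $c\cdot z\ge\kappa$ uses $d_i=2/c_i$ if $c_i>0$, and $d_i=H$ otherwise. It is allowed because $d$ satisfies (5). If $c\cdot p<10$, then $c\cdot z<10+2n=\kappa$ on $\Delta(p,d)$, which is removed by (b). In every step, the orthants with increment $H$ are removed by (a). We call the remaining ones $x$-children or $y$-children according to the coordinate increased. Denote constraint (2) by $U_{k,s}$.

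Block $k$ of $p$ is *empty* if $x_k=y_k=0$. It *holds* $t_s$, where $1\le s\le S_k$, if

$$x_k=2(t_0+\dots+t_{s-1}),\qquad y_k=2/t_{s+1}.$$

In that case $2t_{s-1}\le x_k\le4t_{s-1}$. We use three procedures.

*Opening a nonempty set $K$ of empty blocks.* Take one step with increments $(2t_0,2/t_1)$ in each block of $K$ and $H$ elsewhere. The vector $d$ and the $y$-children satisfy (5) with $s=0$, and $\Delta(p,d)$ violates $U_{k,0}$ for $k\in K$. To the $x$-child of each block $k\in K$ apply steps along $U_{k,1},\dots,U_{k,S_k}$, always continuing with the $x$-child. Before each step, $c\cdot p\le4/\rho$. The $y$-child of step $s$ holds $t_s$, and the last $x$-child satisfies (5). After at most $1+|K|qT$ steps, there remains one orthant for each $k\in K$ and $t\in\Theta_k$. In it, block $k$ holds $t$ and all other coordinates are unchanged.

*Tightening a block which holds $t_s$.* Step along $U_{k,s-1}$, for which $c\cdot p\le4+2/\rho$. The $y$-child satisfies (5). On the $x$-child, step along $U_{k,s}$, for which $c\cdot p\le6/\rho+2$. Now the $x$-child satisfies (5). One orthant remains, in which both coordinates of the block have strictly increased and all others are unchanged.

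*Refuting a forbidden pair.* If two blocks hold numbers whose values form a forbidden pair, step along the corresponding constraint (3). Here $c\cdot p\le12/\rho$, and all four children satisfy (5). Nothing remains.

Put $J=mqT\ge8$. In a first phase, perform $w-1$ rounds, in each of which all empty blocks of every listed orthant are opened. This takes at most $4J^{w-1}$ steps and leaves at most $J^{w-1}$ orthants, which we call *stored*. Each has $w-1$ blocks holding numbers and all other coordinates zero. Every choice of $w-1$ blocks and numbers occurs.

In a second phase, go through the assignments $\alpha_l$ of Definition 3.1 in decreasing order of $l$. For each stored orthant whose values form $\alpha_l$, open the block $k(\alpha_l)$. If the $w$ values of a resulting orthant contain a forbidden pair, refute it. Otherwise, $w-1$ of them form an assignment $\alpha_{l'}$ with $l'<l$. A stored orthant $O(p')$ holding exactly these $w-1$ numbers is then still listed. Tighten these blocks, and take one step with all increments equal to $H$. The resulting orthants are removed by (a), and the simplex by (c).

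The second phase empties the list and takes at most $1+qT+(2w-1)qT\le3J$ steps per stored orthant. In total there are at most $\frac72J^w$ steps, and Lemma 3.1 completes the proof. □

**REMARK.** Each simplex of this run arises from $M_0$ through $O(mqT)$ covers. Each strict inequality in Lemma 3.1 therefore amounts to the positivity near zero of a polynomial in $\eta$, and then in $1/R$, whose degree and coefficient length are polynomial in $n$, $q$, $T$ and the length of $\delta$. Hence $\eta$, $R$ and all problem data can be taken to have polynomial binary length.

## 4. Lower Bounds for Arbitrary Branching

We examine a run on a finite set of points at which $f$ is small. Put $\sigma=\delta/(4n)$, and let $\xi=(\xi_0,\dots,\xi_n)\in[1,2]^{n+1}$. For positions $\tau\in\{1,\dots,T\}^m$ and values $a\in A_1\times\dots\times A_m$, let $\hat z$ have the coordinates

$$x_k=t_k(\tau_k,a_k),\qquad y_k=1/t_k(\tau_k,a_k),\qquad u=1.$$

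The *test point* $z(\tau,a)$ has the coordinates $\sigma\hat z_l\xi_l/\xi_0$. It lies in $M_0$, and $f\le\Psi\le2n\sigma<\delta$ there.

**LEMMA 4.1.** *Let $Z$ be a nonempty set of test points with the same $\tau$, and suppose that no forbidden pair is common to all of their value vectors. Then $\operatorname{conv}Z$ contains a point $\bar z\in D$ such that $\varphi(\bar z)<\delta$ for every convex minorant $\varphi$ of $f$ on $\operatorname{conv}Z$.*

*Proof.* For each coordinate choose a point of $Z$ which maximizes it, and let $\bar z$ be the average of these $n$ points. Then $\varphi(\bar z)<\delta$, and $\bar z\ge z/n$ for all $z\in Z$.

Since consecutive numbers $t_{k,s}$ have ratio at least $\rho$, the left side of (2) is at least $\sigma\rho/2=n\kappa$ at every test point. The same holds for (3), unless the test point is formed with both $t$ and $t'$. By hypothesis, some point of $Z$ is not. All coefficients in (2) and (3) are nonnegative, so $\bar z\in D$. □

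The next lemma says that a hyperplane can distinguish the values of a variable at only a few positions.

**LEMMA 4.2.** *Given at most $T^m$ nonzero affine functions, one can choose $\xi$ so that none of them vanishes at a test point and the following holds. For each given function $h$ and each block $k$ there is a set of at most $2n$ positions, called critical, such that the sign of $h(z(\tau,a))$ is independent of $a_k$ whenever $\tau_k$ is not critical.*

*Proof.* If $h(z)=c_0+\sum_lc_lz_l$, then

$$\xi_0h(z(\tau,a))=\sum_{l=0}^n\xi_lE_l,\qquad E_0=c_0,\quad E_l=\sigma c_l\hat z_l.$$

Put $\theta=1/(4(qT^2)^m)$ and choose $\xi$ uniformly at random. Condition on all multipliers except that of a term of largest absolute value. This shows that

$$\Bigl|\sum_l\xi_lE_l\Bigr|>\theta\max_l|E_l| \tag{6}$$

fails with probability at most $2\theta$. There are at most $(qT^2)^m$ triples $(h,\tau,a)$, so some $\xi$ satisfies (6) for all of them.

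Ignore terms with $c_l=0$. The *weight* of a term is its absolute value computed with $a=0$; it differs from $|E_l|$ by a factor of at most $\rho^q$. Two terms are *tied* if the ratio of their weights lies in $(\Lambda^{-1/2},\Lambda^{1/2})$. Call $\tau_k$ critical if, for some choice of the other positions, a term of block $k$ is tied with another term.

For a given such pair of terms, the ratio is a constant times $\Lambda^e$, where $e$ has the form $\pm\pi_k\tau_k$, $\pm2\pi_k\tau_k$ or $\pm\pi_k\tau_k\pm\pi_j\tau_j$. At most one integer $e$ gives a tie. This integer determines $\tau_k$, because the primes are distinct and exceed $T$. At most $2n$ pairs involve block $k$, so there are at most $2n$ critical positions.

Let $\tau_k$ be noncritical. When a term of block $k$ is compared with any other term, the one of smaller weight is at most

$$\zeta=\rho^{2q}\Lambda^{-1/2}=\theta/8$$

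times the other in absolute value, whatever the values $a$. Fix $a$ and take a term $E$ of largest absolute value.

If $E$ belongs to block $k$, it has the largest weight. Since $2n\zeta<1$, the sign of its coefficient is then the sign of $h$ for every $a_k$. If $E$ does not belong to block $k$, both terms of that block are at most $\zeta|E|$ in absolute value for every $a_k$. Changing $a_k$ then changes the sum by at most $8\zeta|E|=\theta|E|$, and (6) shows that its sign is preserved. □

We also need the standard dual description of width (cf. Atserias and Dalmau, 2008).

**LEMMA 4.3.** *If $\Gamma$ has width $w$, there is a nonempty family $\mathcal F$ of partial assignments without forbidden pairs, closed under restriction, such that every member on at most $w-2$ variables extends within $\mathcal F$ to any further variable.*

*Proof.* List assignments to $w-2$ variables according to the rule of Definition 3.1 for as long as possible. By the minimality of $w$, some remain unlisted. Call an assignment to $w-1$ variables *good* if it contains no forbidden pair and no listed assignment. Every unlisted assignment has a good extension to any further variable, since otherwise it could be listed.

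Let $\mathcal F$ consist of all restrictions of good assignments. Suppose that $\alpha$ has at most $w-2$ variables and is contained in the good assignment $\alpha'$, and let $k$ be a further variable. If $\alpha'$ assigns $k$, we are done. Otherwise, restrict $\alpha'$ to $w-2$ variables including those of $\alpha$. This restriction is unlisted and so has a good extension to $k$. □

**THEOREM 4.1.** *If $\Gamma$ has width $w$, every run for $\mathrm P(\Gamma,T)$ at a level $\gamma\ge\delta$, from any initial simplex containing $D$, has size at least $(T/(3n^4))^w$. This remains true if a simplex may be replaced by any $n+2$ or fewer simplices whose union contains it.*

*Proof.* Suppose that the size $N$ is smaller. The generated simplices then have at most $(n+1)N\le T^m$ facets, and we apply Lemma 4.2 to affine functions defining them. Regard (C) as a replacement which includes the inner simplex, followed by (F).

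For each generated simplex $M$, let $\mathcal H(M)$ consist of the facet functions of $M$ and of the simplices which replace it, if any. This set has at most $(n+1)(n+3)\le3n^2$ members. Hence each block has at most $6n^3$ positions which are critical for some member.

Given $\tau$, let $K(M)$ be the set of blocks $k$ for which $\tau_k$ is such a position. For uniformly random $\tau$,

$$\operatorname{Prob}\{|K(M)|\ge w\}\le\binom mw\Bigl(\frac{6n^3}T\Bigr)^w\le\Bigl(\frac{3n^4}T\Bigr)^w<\frac1N.$$

We can therefore fix $\tau$ with $|K(M)|\le w-1$ for all $M$.

For a partial assignment $\alpha$, let $Z(\alpha)$ be the set of test points $z(\tau,a)$ such that $a$ extends $\alpha$. If $\alpha\in\mathcal F$, Lemma 4.1 applies to $Z(\alpha)$, because $\alpha$ has no forbidden pair and every unassigned variable takes at least two values. Call $M$ *live* if it contains $Z(\alpha)$ for some $\alpha\in\mathcal F$. A live simplex has $\beta(M)<\delta$ and cannot be fathomed. We show that the list always contains one.

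For the initial simplex $M$, take $\alpha\in\mathcal F$ with domain $K(M)$. Each facet function of $M$ has constant sign on $Z(\alpha)$, and $\operatorname{conv}Z(\alpha)$ meets $D\subset M$. Hence $Z(\alpha)\subset M$.

If a live simplex is removed by (D), the simplex containing it is live. Finally, suppose that $M\supset Z(\alpha)$, with $\alpha\in\mathcal F$, is replaced. Membership of $z(\tau,a)$ in $M$ depends only on the values in $K(M)$. We may thus drop from $\alpha$ all variables outside $K(M)$, and then extend it to some $\alpha'\in\mathcal F$ with domain $K(M)$. We still have $Z(\alpha')\subset M$, and all functions in $\mathcal H(M)$ have constant sign on $Z(\alpha')$. One of the replacing simplices contains a point of $Z(\alpha')$, hence all of it, and is live.

The list never becomes empty, which is a contradiction. □

For fixed $\Gamma$ and $n$, Theorems 3.1 and 4.1 show that the shortest run at level $1$ has size $\Theta(T^w)$. In particular, on these problems no other way of covering a simplex by $n+2$ simplices gives a smaller exponent than the covers of Section 2.

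## 5. Two Examples and Concluding Remarks

Let $n\ge6$, so that $m\ge3$. The *housesitting system* $\Gamma_H$ has the value sets

$$A_1=\{2,\dots,m\},\qquad A_k=\{k,\dots,m\}\quad(1<k<m),\qquad A_m=\{m,m+1\}.$$

Its forbidden pairs are $\{(i,j),(j,j)\}$ for $i<j\le m$ and $\{(i,m),(m,m+1)\}$ for $i<m$. It is unsolvable: if $i<m$ is the largest index with $a_i>i$, then the variables $i$ and $a_i$ carry a forbidden pair.

Its width is $2$. For $j=m,m-1,\dots,2$, list the assignments $(i,j)$ with $i<j$, using $j$ as the further variable. Each extension is forbidden or contains some $(j,b)$ with $j<b\le m$, which was listed earlier. All assignments to variable $1$ have now been listed. List the remaining assignments with $1$ as the further variable.

The next lemma is a version of the designs of Buss (1998). We include a proof of the form needed here.

**LEMMA 5.1.** *There is a signed measure $\nu$ of total mass $1$ on $A_1\times\dots\times A_{m-1}$ such that*

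(i) *no assignment in its support contains a forbidden pair;*

(ii) *the marginal obtained by summing over any one variable vanishes on all assignments in which the value $m$ occurs.*

*Proof.* Let $[b]$ denote the unit mass at $b$. For $2\le j\le b\le m$ define $\nu_{j,b}$ on $A_1\times\dots\times A_{j-1}$ by $\nu_{2,b}=[b]$ and

$$\nu_{j+1,b}=(\nu_{j,j}-\nu_{j,b})\otimes[b]+\nu_{j,b}\otimes[j]\qquad(b>j).$$

By induction, $\nu_{j,b}$ has mass $1$, and its support uses only values below $j$ and the value $b$. No forbidden pair is created in the recursion, since $a_j=j$ occurs only together with assignments which avoid the value $j$.

We claim that each marginal of $\nu_{j,b}$ obtained by summing over one variable is independent of $b$ and uses only values below $j$. This is clear for $j=2$. Summing $\nu_{j+1,b}$ over $a_j$ gives $\nu_{j,j}$. Summing it over an earlier variable cancels the first product, by the induction hypothesis, and leaves the corresponding marginal of $\nu_{j,b}$ tensored with $[j]$. Both results have the required form. Take $\nu=\nu_{m,m}$. □

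**THEOREM 5.1.** *Let $n\ge6$, and let $R$ be sufficiently large. The problem $\mathrm P(\Gamma_H,T)$, whose optimal value is $1$, has the following properties.*

(i) *There is a run with dominance at level $1$ of size at most $n^5T^2$.*

(ii) *Let $M_0$ be covered by $N$ full-dimensional polyhedra with disjoint interiors, each defined by at most $r$ inequalities. Suppose that each polyhedron $C$ either has no interior point in $D$, or admits a convex minorant of $f$ which is at least $\delta$ on $C\cap D$. Then $N\ge(T/(2nr))^m$.*

(iii) *Every run without dominance at a level $\gamma\ge\delta$, from any initial simplex containing $D$, has size at least $(T/(2n^3\log_2T))^m$.*

*Proof.* (i) Apply Theorem 3.1 with $w=2$ and $q=m+1$, and note that $4(n+2)m^2(m+1)^2\le n^5$.

(ii) Suppose that $N$ is smaller. Then $Nr\le T^m$, and we apply Lemma 4.2 to all defining inequalities. Each test point lies in exactly one polyhedron, and in its interior.

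Fix $\tau$, and regard $\nu\otimes[m]$ as a measure on the test points $z(\tau,a)$. Its mass is $1$, so the set $Z$ of these points in some polyhedron $C$ has nonzero measure. By Lemma 4.1, the points of $Z$ share a forbidden pair. Since $Z$ meets the support, Lemma 5.1(i) shows that this pair is $\{(i,m),(m,m)\}$ for some $i<m$.

Suppose that some $\tau_k$ is critical for none of the inequalities of $C$. Then $Z$ is invariant under changes of $a_k$, which forces $k\ne i,m$. Its measure is therefore a sum of values of the marginal of $\nu$ over $a_k$, taken at assignments with $a_i=m$. By Lemma 5.1(ii) this sum is zero, a contradiction.

Thus every $\tau$ has a polyhedron for which all $m$ positions are critical. One polyhedron serves at most $(2nr)^m$ vectors $\tau$, so $N(2nr)^m\ge T^m$, contrary to our assumption.

(iii) We may assume that the size $N$ is at most $T^m$. Take the polytopes of Theorem 2.1, or the initial simplex itself if $N=1$. Split the exterior of the initial simplex into $n+1$ polyhedra according to the first violated facet inequality. The interiors of the latter miss $D$, so (ii) applies with

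$$r=\lfloor nm\log_2T\rfloor+2n+2\le\tfrac89n^2\log_2T.$$

Writing $B=T/(2n^3\log_2T)$, we obtain $N+n+1\ge(9B/8)^m$. If $B\ge2$, then

$$(9B/8)^m-B^m\ge(9/4)^m-2^m\ge n+1\quad\text{for }m\ge5,$$

but a direct count gives the assertion in all cases. The $n+1$ exterior polyhedra use only $n+1\le r$ hyperplanes altogether. In the proof of (ii) they therefore jointly serve at most $(2nr)^m$ vectors $\tau$, so that $N+1\ge(9B/8)^m$.

In fact they jointly serve at most $(2n(n+1))^m$ vectors, and $n+1\le r/4$. Since $N\ge1$ and $m\ge3$, this gives

$$(9/8)^mN\ge N+4^{-m}\ge(T/(2nr))^m\ge(9B/8)^m.$$

Lemma 4.2 is applicable in this count because, if $N<B^m$, there are at most $(N+1)r\le T^m$ hyperplanes. Hence $N\ge B^m$. □

The second example is the *pigeonhole system* $\Gamma_P$. Here $A_k=\{1,\dots,m-1\}$, and two variables may not take the same value.

**THEOREM 5.2.** *Fix $n\ge6$. For $\mathrm P(\Gamma_P,T)$, the simplex $M_0$ is contained in a union of $O(T^2)$ simplices fathomed at level $1$. Nevertheless, every run at a level $\gamma\ge\delta$, with or without dominance, has size at least $(T/(3n^4))^m$.*

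*Proof.* Let $w<m$, and order the assignments to $w-1$ variables in any way. The first injective one has an injective extension to any further variable. This extension contains no forbidden pair and no earlier assignment. Hence $\Gamma_P$ has width $m$, and Theorem 4.1 gives the lower bound.

For each of the $O(T^2)$ constraints $c\cdot z\ge\kappa$ in (2) and (3), choose a simplex in the halfspace $\{c\cdot z\le4\}$ which contains the part of $M_0$ in that halfspace. These simplices miss $D$. Add the $O(T)$ simplices

$$\{z\in M_0:x_k\ge t_{k,s},\ y_k\ge1/t_{k,s+1}\}\qquad(1\le k\le m;\ 0\le s\le S_k),$$

omitting the first inequality for $s=0$ and the second for $s=S_k$. On them $f\ge1$.

Let $z\in M_0$ lie in no simplex of the first kind. Unsolvability gives $\psi_i(z)+\psi_j(z)>4$ for some $i\ne j$, so $\psi_k(z)>2$ for some $k$. Then $x_k\ge t$ or $y_k\ge1/t$ for every $t\in\Theta_k$. Take the largest $s\in\{1,\dots,S_k\}$ with $x_k\ge t_{k,s}$, or $s=0$ if there is none. The corresponding simplex contains $z$. □

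**REMARKS.** (1) The exponent in Theorem 5.1(iii) is exact. Opening the blocks one after another and refuting every resulting orthant gives, for fixed $n$ and large $R$, a run without dominance of size $O(T^m)$.

(2) The separation also holds in growing dimension. For $T=n^4$, the run with dominance has size at most $n^{13}$, while every run without dominance has size at least $n^{n/2-o(n)}$.

(3) Since $\delta$ may be chosen arbitrarily small, the lower bounds apply even when only a prescribed fraction of the optimal value is to be certified.

(4) The coefficients of our problems range over many orders of magnitude, and no conclusion about numerical performance on well-scaled problems is drawn. It remains open whether a problem-independent rule with full $\gamma$-extensions attains the bound of Theorem 3.1, and whether the logarithmic factor in Theorem 2.1 is needed.
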